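# Two-Layer Linear CNNs with Many Classes Learn Stationary Gaussian Images by Sketching Them with the Dominant Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convolutional networks (CNNs) have been observed to discover the singular modes of a dataset in order while using few frequencies. The existing explanation assumes that no two modes share a frequency. We solve the learning dynamics on datasets in which all modes share all frequencies: stationary Gaussian images with a well-conditioned, strictly decaying cross-spectrum. The network has one full-size circular kernel and a readout that starts near zero, and it is trained by gradient flow on the MSE loss. The numbers of pixels, samples and classes first grow proportionally, and then the scale of the random initial kernel tends to zero. We prove that the kernel recruits frequencies according to a deterministic race, and that at all times the predictions are the least-squares fit on the frequencies recruited so far. When all modes have the same power spectrum, the learning curve has a closed form. With one image per class, the network then computes the sketch used in the randomized SVD, and the odds to which the modes have been learned are proportional to their variances. Without a common spectrum, the order of discovery can be reversed.

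---

A linear fully connected network (FCNN) trained from small weights on whitened data learns the singular modes of the dataset one after another (Saxe et al., 2014; 2019). Pinson, Lenaerts and Ginis (2023) asked what becomes of this picture when the first layer is a convolution. In their experiments the modes still appear in order, although the kernel retains only a few dominant frequencies. They derive this behaviour for aligned weights and for modes with disjoint Fourier supports, where learning a frequency and learning a mode go together. In images, a single frequency carries a mixture of many modes. It is then unclear which frequencies win, how long learning takes, and why selecting frequencies should reveal the modes at all.

We answer these questions for stationary Gaussian images, a standard model of image statistics, in a limit with many classes and a small initial kernel. After introducing the dataset and the gradient equations (Sec. 2), we show that the competition between frequencies becomes a deterministic race, whose outcome does not depend on the sampled images (Sec. 3). When all modes have the same spectrum, each winning frequency therefore gives the readout one *random* mixture of the modes. Random mixtures capture strong modes first. This explains the ordered discovery and gives an explicit law for it (Sec. 4). The proofs are in the appendices.

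The closest result for FCNNs is that of Martin, Bach and Biroli (2026). They take the same two limits in the same order, using a closed-form solution for whitened inputs that has no known counterpart here. For linear CNNs, earlier work describes the end point of training (Gunasekar et al., 2018; Yun et al., 2021) or proves convergence (Diederen et al., 2026). For diagonal networks with one real output, the small-initialization trajectory is known in fixed dimension (Berthier, 2023; Pesme & Flammarion, 2023). Those networks are mirror flows, a property that can fail when one weight multiplies a group of others (Li et al., 2023). Nishiyama and Imaizumi (2025) give a mean-field theory of one-output diagonal networks and treat its small-initialization limit heuristically. Our race is an averaged version of the accumulated utilities of Kunin et al. (2025). We use the cavity method (Mézard et al., 1987), and the static projection formulas in Lemma 4 are known (Dereziński et al., 2020; Hastie et al., 2022). Our contribution is to control the nonlinear flow through a number of coupled transitions proportional to the dimension.

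## 1. Prerequisites

**Notation.** There are $N$ images of size $n\times n$ and $p$ outputs. The labels form a deterministic matrix $Y\in\mathbb R^{p\times N}$. We write $\|V\|$ for the operator norm, $\|V\|_F$ for the Frobenius norm, and $|V|_0=\|V\|_F/\sqrt N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Architecture.** We use the network of Pinson et al.: a circular convolution with one $n\times n$ kernel, followed by a linear readout. Both layers follow gradient flow on the MSE loss with the same learning rate.

**The real Fourier basis.** We take $n$ odd and remove the mean brightness of each image. This leaves $d=n^2-1$ orthonormal coordinates, a cosine and a sine for each frequency. We call these two coordinates *partners*. In this basis a convolution is block diagonal, and each $2\times2$ block is a rotation multiplied by a non-negative *amplitude*. Let $\Pi$ be the orthogonal projection onto such matrices. It averages $O^\top VO$ over all block rotations $O$, so it does not increase the operator norm.

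## 2. Differential Equations of Gradient Flow

### 2.1. Structure of the Dataset

Let $X\in\mathbb R^{d\times N}$ contain the images in the Fourier basis, and put $Z=X^\top/\sqrt N$. The column $z_j$ of $Z$ records coordinate $j$ across the dataset. For a constant $c_0\in(0,1)$ we assume the following.

**(A1) Many classes.** $d/N\to b\in(0,\infty)$, $\|Y\|\le1/c_0$ and $|Y|_0\ge c_0$.

**(A2) Stationary Gaussian images.** The $z_j\sim\mathcal N(0,\Sigma_j/N)$ are independent, partners have the same $\Sigma_j$, and $c_0I\preceq\Sigma_j\preceq I/c_0$.

**(A3) Decaying spectrum.** The coordinates can be partitioned into $o(N)$ chains such that, along a chain $j_1,\dots,j_r$, we have $\Sigma_{j_{i+1}}\preceq e^{-c_0/r}\Sigma_{j_i}$.

One-hot labels with a bounded number of images per class satisfy the conditions on $Y$. Apart from its bounds, (A2) describes every centred, jointly Gaussian family of images whose law is invariant under translations and the half-turn. The matrix $\Sigma_j$ gives the similarity between images at frequency $j$. It may encode a class hierarchy and within-class variation, and the $\Sigma_j$ need not commute. Assumption (A3) excludes ties between a positive fraction of the frequencies. One can think of the chains as rays in the frequency plane.

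For a set $A$ of coordinates, $P_A$ is the orthogonal projector onto the span of $\{z_j:j\in A\}$, and $P_A^\perp=I-P_A$. Thus $YP_A$ is the least-squares fit of the labels from the coordinates in $A$. Each coordinate also defines an inner product on $p\times N$ matrices:
$$\langle V,V'\rangle_j=\tfrac1N\operatorname{tr}(V\Sigma_jV'^\top),\qquad |V|_j^2=\langle V,V\rangle_j .$$

### 2.2. Structure of the Network

Multiply the weights of both layers by $(n^2N)^{1/4}$, and time by $n/\sqrt N$. Let $W\in\mathbb R^{p\times d}$ be the readout and $D$ the convolution matrix divided by $n$. The predictions, residual and loss are
$$F=WDZ^\top,\qquad R=Y-F,\qquad L=\tfrac12\|R\|_F^2,$$
and gradient flow reads
$$\dot W=RZD^\top,\qquad \dot D=\Pi(W^\top RZ).\tag{1}$$

**(A4) Initial conditions.** The kernel entries are independent $\mathcal N(0,\epsilon^2)$ variables, independent of the data, and $\|W(0)\|\to0$. For example, $W(0)=0$.

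Up to a constant, $\epsilon$ is the size of the original kernel entries relative to the usual fan-in scale $1/n$. It does not depend on $N$. We put $\Lambda=\log(1/\epsilon)$.

## 3. Dominant Frequency Bias with Shared Frequencies

A small kernel amplitude should grow at the rate $|Rz_j|$. With many classes, this norm averages over many outputs. We therefore give each coordinate a clock $\theta_j$ that runs at the averaged rate, and recruit the coordinate when its clock reaches one:
$$\rho_j(A)=\big(\mathbb E|YP_A^\perp|_j^2\big)^{1/2},\qquad \theta_j(\tau)=\int_0^\tau\rho_j(A(s))\,ds,\qquad A(\tau)=\{j:\theta_j(\tau)\ge1\}.\tag{2}$$
The set $A(\tau)$ is deterministic, increasing and piecewise constant.

**Theorem 1.** *Assume (A1)–(A4), and fix $x_0\in(0,1)$ and $\bar\tau<\infty$. There are $c,C,\epsilon_0>0$, depending only on $b,c_0,x_0,\bar\tau$, with the following property. For each $\epsilon<\epsilon_0$, w.h.p., simultaneously for all $\tau\le\bar\tau$ with $|A(\tau)|\le x_0N$:*

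*(i) The predictions satisfy $|F(\Lambda\tau)-YP_{A(\tau)}|_0^2\le C\Lambda^{-1/4}$.*

*(ii) Except on at most $CN\Lambda^{-1/4}$ coordinates, the kernel amplitude at time $\Lambda\tau$ is at least $c$ on $A(\tau)$ and at most $3e^{-\sqrt\Lambda}$ outside $A(\tau)$.*

*The description of the predictions extends to all of training:*

*(iii) For every $\delta>0$ and every sufficiently small $\epsilon$, w.h.p. $\sup_{\tau\ge0}|F(\Lambda\tau)-YP_{A(\tau)}|_0\le\delta$.*

A frequency is thus dominant when it has accumulated a large expected correlation with the residual. The sample determines what the network predicts from its frequencies, but to leading order it does not determine which frequencies these are.

## 4. Discovery of the Statistical Structure

### 4.1. Analytical Solution

We say that the modes have a *common spectrum* if $\Sigma_j=\sigma_j^2\Sigma$, where:

- $\Sigma$ has eigenvectors $u_\alpha$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ in a fixed compact subset of $(0,\infty)$;
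- $\sigma_1\ge\sigma_2\ge\cdots$ and $\max_j|\sigma_j-\sigma(j/N)|\to0$, for a positive $C^1$ function $\sigma$ on $[0,\infty)$ with $\sigma'<0$.

Every mode is then present at every frequency, in the same proportions. For $0\le x<\min(1,b)$, define $\gamma=\gamma(x)\ge0$, $\rho(x)$ and $\tau(x)$ by
$$x=\frac1N\sum_\alpha\frac{\gamma\lambda_\alpha}{1+\gamma\lambda_\alpha},\qquad
\rho(x)^2=\frac{\operatorname{tr}\big(Y\Sigma(I+\gamma\Sigma)^{-2}Y^\top\big)}{N}\cdot\frac{\operatorname{tr}\Sigma(I+\gamma\Sigma)^{-1}}{\operatorname{tr}\Sigma(I+\gamma\Sigma)^{-2}},\tag{3}$$
$$\tau(x)=\frac1{\sigma(0)\rho(0)}+\int_0^x\frac{-\sigma'(s)}{\sigma(s)^2\rho(s)}\,ds.\tag{4}$$

**Theorem 2.** *Assume (A1), (A2), (A4) and a common spectrum, and fix $x_0<\min(1,b)$. For every sufficiently small $\epsilon$, w.h.p., the following holds for all $x\le x_0$ at time $\Lambda\tau(x)$, with constants independent of $N$ and $\epsilon$. Conclusions (i) and (ii) of Theorem 1 hold with the set $\{j\le xN\}$ of the most powerful coordinates, and*
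$$|R|_0^2=\tfrac1N\operatorname{tr}\big(Y(I+\gamma\Sigma)^{-1}Y^\top\big)+O(\Lambda^{-1/8}).\tag{5}$$
*If there is one image per class, so that $Y=I$, then*
$$\frac1N\sum_\alpha\big(u_\alpha^\top Fu_\alpha-f_\alpha\big)^2\le C\Lambda^{-1/4},\qquad f_\alpha=\frac{\gamma\lambda_\alpha}{1+\gamma\lambda_\alpha}.\tag{6}$$

### 4.2. Comparison with Fully Connected Networks

Let $Y=I$. The input-output correlation matrix is $\Sigma^{yx}=Z/\sqrt N$, and its predicted counterpart is $F\Sigma^{yx}$. If $U_\alpha$ and $s_\alpha$ are the left singular vectors and singular values of $\Sigma^{yx}$, the effective singular values $a_\alpha$ of Pinson et al. satisfy $a_\alpha/s_\alpha=U_\alpha^\top FU_\alpha$. Since $\mathbb EZZ^\top\propto\Sigma$, Eq. (6) gives the same learned fraction for the population modes.

The two kinds of modes agree when the recruited frequencies hold a small share of the total power. Put $\kappa=\sigma(0)^2/\int_0^b\sigma^2$. Bernstein's inequality and a net of the sphere give, w.h.p. and with an absolute constant $C'$,
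$$\Big\|ZZ^\top\Big/\!\int_0^b\sigma^2-\Sigma\Big\|\le C'\|\Sigma\|(\sqrt\kappa+\kappa).\tag{7}$$
Consider a positive fraction of the modes that is separated from the others by fixed gaps, such as one level of a hierarchy. By (7) and the Davis–Kahan theorem, its mean learned fraction is the same for both kinds of modes, up to $O(\sqrt\kappa)$.

**Order.** The limiting fractions obey
$$\frac{f_\alpha}{1-f_\alpha}\Big/\frac{f_\beta}{1-f_\beta}=\frac{\lambda_\alpha}{\lambda_\beta}.$$
Stronger modes are always ahead, whatever the power spectrum. The FCNN passes through truncated SVDs. The CNN instead projects onto $xN$ independent Gaussian mixtures of the modes, which is the first step of the randomized SVD (Halko et al., 2011). In particular, $F$ does not become diagonal in the mode basis. The squared norm $|\cdot|_0^2$ of its off-diagonal part tends to $\frac1N\sum_\alpha f_\alpha(1-f_\alpha)$.

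**Stages.** Suppose $\lambda_r\ge\Delta^2\lambda_{r+1}$. When $\gamma$ reaches $(\lambda_r\lambda_{r+1})^{-1/2}$, we have $f_\alpha\ge\Delta/(1+\Delta)$ for $\alpha\le r$ and $f_\alpha\le1/(1+\Delta)$ for $\alpha>r$. At that moment $|x-r/N|\le1/(1+\Delta)$. A large gap therefore produces a stage, at which the kernel uses about one Fourier coordinate per discovered mode.

**Speed.** In the FCNN, mode $\alpha$ appears at a time proportional to $1/s_\alpha$. In the CNN the time is set by (4). If the spectrum is nearly flat, the integral is small and weak modes arrive almost together with strong ones.

Natural images have power roughly proportional to $1/|\omega|^2$ (Field, 1987). The rank of a frequency grows like $|\omega|^2$, so we model this by $\sigma(x)^2=1/(x+\eta)$ with a cutoff $\eta>0$. For $\Sigma=I$ we get $\rho^2=1-x$. After the plateau $\tau\le\sqrt\eta$, and while $x<\min(1,b)$, the limiting loss is
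$$|R|_0^2=(1+\eta)\cos^2\big(\tau-\sqrt\eta+\arctan\sqrt\eta\big).$$

### 4.3. Modes with Different Spectra

The mode-dependent delays found by Pinson et al. suggest that the order can change when the spectra differ. It can be reversed almost completely.

**Proposition 3.** *For every $\delta>0$ there is an ensemble satisfying (A1)–(A3), with $Y=I$, for which the following holds. Under (A4) with $\epsilon$ small, w.h.p. there is a time at which $a_\alpha/s_\alpha$ averages at most $\delta$ over the stronger half of the singular modes and at least $1-\delta$ over the weaker half.*

In this ensemble the weak distinctions are concentrated on few frequencies, as in textures, and the strong ones are spread over many.

## 5. Discussion

In our setting the kernel selects frequencies by their expected correlation with the residual, and the readout performs least squares on the selection. With a common spectrum, the ordered discovery of modes follows because the selection is a random sketch. Pinson et al. also asked how the dominant frequency bias relates to the tendency to learn low frequencies first. Theorem 2 gives that order whenever the power decreases with frequency. Broad distinctions are then learned with low frequencies and fine distinctions with higher ones, even though both have the same spectrum.

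The results have several limits. The dimension tends to infinity before $\epsilon$ tends to zero, and our rates in $\Lambda$ are slow. Assumption (A4) excludes equal entrywise variances in the two layers at fixed $\epsilon$. Errors are averaged over modes, so individual outlying modes are not tracked. The kernel is described only until it holds $x_0N$ coordinates. Local kernels, depth and non-linearities are not covered.

## A. Projections and Ties

In Appendices A–D we put $x_1=(1+x_0)/2$ and take $\Lambda$ large. The constants $c,C$ depend only on $b,c_0,x_0,\bar\tau$, whereas $C_\epsilon$ may also depend on $\epsilon$. A term $o(1)$ tends to zero in probability as $N\to\infty$ at fixed $\epsilon$, uniformly over coordinates and over times in $[0,\bar\tau\Lambda]$.

We use standard concentration inequalities (Vershynin, 2018). In particular, let $z\sim\mathcal N(0,\Sigma/N)$ be independent of $V$, with $\|\Sigma\|\|V\|\le B$. The Hanson–Wright inequality states that $|z^\top Vz-\frac1N\operatorname{tr}\Sigma V|>\eta B$ has probability at most $2e^{-c\eta^2N}$ for $\eta\le1$.

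**Lemma 1.** *W.h.p. $\|Z\|\le C$, and for every $A$ with $|A|\le x_1N$ the columns in $A$ have smallest singular value at least $c$, and $|YP_A^\perp|_0\ge c$.*

*Proof.* The norm bound is the usual net argument. For fixed $v$ and $y$, the vector $Zv$ has covariance at least $c_0|v|^2I/N$, so
$$\mathbb P(|Zv-y|\le\delta)\le(C\delta/|v|)^N.$$
The unit vectors with at most $x_1N$ non-zero entries have a $\delta$-net of size $2^d(3/\delta)^{x_1N}$. As $x_1<1$, a union bound with $y=0$ and a small constant $\delta$ gives the singular value bound.

Next let $y$ be one of the at most $N$ right singular vectors of $Y$. If $v$ is supported on $A$ and $|Zv-y|\le1/2$, then $c\le|v|\le C$. The same net argument shows that $|P_A^\perp y|\ge c$ for all such $A$ and $y$. ∎

If $A\subset A'$, then $P_{A'}-P_A$ is a projector of rank at most $|A'\setminus A|$. Passing through the intersection, we obtain for arbitrary sets and all $j\ge0$
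$$|Y(P_A-P_{A'})|_0^2+\big||YP_A^\perp|_j^2-|YP_{A'}^\perp|_j^2\big|\le C|A\triangle A'|/N.\tag{S.1}$$
In particular, resampling one column changes $|YP_A^\perp|_j^2$ by at most $C/N$. The race visits at most $d+1$ deterministic sets. McDiarmid's inequality therefore gives, uniformly in $j$ and $\tau$,
$$|YP_{A(\tau)}^\perp|_j^2=\rho_j(A(\tau))^2+o(1).\tag{S.2}$$

Finally, let $\vartheta_j=\theta_j(\tau)$, or let $\vartheta_j=\int|V(s)|_j\,ds$ for any matrix path $V$. By (A3), $\vartheta_j$ shrinks by a factor $e^{-c_0/(2r)}$ or smaller at each step of a chain of length $r$. For $\delta\le1/2$, such a chain has at most $C\delta r+1$ members with $|\vartheta_j-1|\le\delta$. Summing over chains gives, for all $\delta\ge0$,
$$\#\{j:|\vartheta_j-1|\le\delta\}\le C\delta N+o(N).\tag{S.3}$$

## B. Balanced Weights and Initial Conditions

From (1),
$$\tfrac d{dt}WW^\top=RF^\top+FR^\top=YY^\top-FF^\top-RR^\top,\qquad \dot DD^\top=\Pi(W^\top\dot W).$$
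Hence
$$\|W(t)\|^2\le\|W(0)\|^2+t\|Y\|^2,\qquad DD^\top-\Pi(W^\top W)\ \text{is constant}.\tag{S.4}$$
The second identity says that the squared amplitude of partners $j,j'$, minus $\frac12(|w_j|^2+|w_{j'}|^2)$, is conserved. Here $w_j$ is column $j$ of $W$.

The initial amplitudes are $\epsilon\zeta_j$, where the $\zeta_j^2$ are standard exponential variables, independent between frequencies.

**Lemma 2.** *Let $(W',D')$ solve (1) from $W'(0)=0$, with the same initial phases and with each $\zeta_j$ clipped to $[e^{-\Lambda^4},\Lambda^2]$. W.h.p., $|D-D'|_0+|F-F'|_0\le e^{-\Lambda^3}$ on $[0,\bar\tau\Lambda]$.*

*Proof.* Let $\Delta^2=\|W-W'\|_F^2+\|D-D'\|_F^2$. By the law of large numbers, w.h.p. $\Delta(0)^2\le Ne^{-\Lambda^4/2}$. By (S.4), the quantities $\|W\|^2$, $\|W'\|^2$, $\|D'\|^2$ and $\|R'\|$ are at most $C\Lambda$.

Put $E=F-F'$ and $Q=(W-W')(D-D')Z^\top$. The derivative of the prediction in the direction $(W-W',D-D')$ equals $E+Q$ at $(W,D)$ and $E-Q$ at $(W',D')$. With Frobenius inner products,
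$$\tfrac12\tfrac d{dt}\Delta^2=\langle R'-E,E+Q\rangle-\langle R',E-Q\rangle\le2\langle R',Q\rangle+\tfrac14\|Q\|_F^2\le C\Lambda\Delta^2 .$$
The last step uses $|\langle R',Q\rangle|\le\|R'Z\|\Delta^2$ and $\|Q\|_F\le\|W-W'\|\|Z\|\Delta$. Thus $\Delta^2\le Ne^{C\Lambda^2-\Lambda^4/2}$. Finally, $E=W(D-D')Z^\top+(W-W')D'Z^\top$ gives $\|E\|_F\le C\sqrt\Lambda\,\Delta$. ∎

Clipping therefore changes $F$ negligibly, and changes at most $N/\Lambda$ amplitudes by more than $e^{-\sqrt\Lambda}$ at any given time. It suffices to study the clipped flow, and we drop the primes.

For a block rotation $O$, the substitution $(W,D)\mapsto(WO,O^\top D)$ preserves (1), $F$ and the amplitudes. We may thus take $D(0)=\operatorname{diag}(\epsilon\zeta_j)$. We condition on $\zeta$ and call $j$ *slow* if $\zeta_j<e^{-\sqrt\Lambda}$. W.h.p. at most $N/\Lambda$ coordinates are slow.

## C. The Equation of a Single Frequency

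Let $G=Z^\top Z$. For a diagonal path $K(t)$ and $s\le t$, define
$$\partial_t\Phi(s,t)=-\Phi(s,t)K(t)GK(t),\qquad\Phi(s,s)=I,\qquad M(s,t)=ZK(s)\Phi(s,t)K(t)Z^\top .$$
Note that $\|\Phi\|\le1$. Put $\chi_j=\frac1N\operatorname{tr}\Sigma_j$ and $\mu_j(s,t)=\frac1N\operatorname{tr}(\Sigma_jM(s,t))$. The memory $\mu_j$ describes how the other frequencies react to frequency $j$.

**Lemma 3.** *There are $C^1$ paths $v_j(t)\in\mathbb R^{p\times N}$, equal for partners and with $v_j(0)=0$, with the following property. Set*
$$k_j=\big(\epsilon^2\zeta_j^2+|v_j|_j^2\big)^{1/2},\qquad\beta_j=k_jv_j,\qquad K=\operatorname{diag}(k_j).$$
*Then $\|D-K\|=o(1)$ and, with $\mu_j$ computed from $K$,*
$$\dot v_j=k_jg_j,\qquad g_j(t)=R(t)-\chi_j\beta_j(t)+\int_0^t\mu_j(s,t)\beta_j(s)\,ds+o(1).\tag{S.5}$$
*The error is measured in $|\cdot|_j$.*

*Proof.* **The kernel concentrates.** Let $\mathcal G=\{\|Z\|\le C\}$. On $\mathcal G$, (S.4) bounds $\|W\|$ and $\|D\|$ by $C_\epsilon$. On such bounded sets, the right side of (1) is Lipschitz in $(W,D,Z)$ for the operator norm. By Gronwall's inequality, each entry of $D(t)$ is a $C_\epsilon$-Lipschitz function of $Z\in\mathcal G$, also for the Frobenius norm. It is $C_\epsilon$-Lipschitz in $t$ as well.

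Extend each entry to a bounded Lipschitz function of all $Z$. Gaussian concentration, with a union bound over entries and a time grid, gives
$$\|D-\bar K\|=o(1),\qquad\bar K(t)=\mathbb E[D(t)\mid\mathcal G].$$
Here entrywise bounds suffice because the matrices are block diagonal.

Let $J$ flip the signs of all sine coordinates. The map $(Z,W,D)\mapsto(ZJ,WJ,JDJ)$ preserves (1), the initial condition and the law of $Z$. It negates the off-diagonal entries of $D$. So $\bar K=\operatorname{diag}(\bar k_j)$ is diagonal, deterministic and Lipschitz in $t$.

**Removing one coordinate.** Consider the linear system
$$\dot{\bar W}=\bar RZ\bar K,\qquad\bar R=Y-\bar W\bar KZ^\top,\qquad\bar W(0)=0.$$
Gronwall's inequality gives $\|W-\bar W\|+\|R-\bar R\|=o(1)$. Let $\bar M$ and $\bar\mu_j$ be computed from $\bar K$. Let $R^{(j)}$ and $M^{(j)}$ be the versions of $\bar R$ and $\bar M$ with $\bar k_j$ replaced by zero. They are independent of $z_j$. By Duhamel's formula, they differ from $\bar R$ and $\bar M$ by at most $C_\epsilon$ in Frobenius norm.

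The coordinates other than $j$ are trained on the target $Y-\bar k_j\bar w_jz_j^\top$. Variation of constants therefore gives the exact identity
$$\bar R(t)z_j=R^{(j)}(t)z_j-|z_j|^2\bar k_j(t)\bar w_j(t)+\int_0^t\big(z_j^\top M^{(j)}(s,t)z_j\big)\bar k_j(s)\bar w_j(s)\,ds.$$
The Hanson–Wright inequality, with a union bound over $j$ and a time grid, gives
$$|z_j|^2=\chi_j+o(1),\qquad z_j^\top M^{(j)}z_j=\bar\mu_j+o(1),$$
$$\big(R^{(j)}(s)z_j\big)^\top R^{(j)}(t)z_j=\langle R(s),R(t)\rangle_j+o(1).\tag{S.6}$$
Hence $\bar w_j$ solves
$$\dot w=\bar k_j\Big(f-\chi_j\bar k_jw+\int_0^t\bar\mu_j(s,t)\bar k_j(s)w(s)\,ds\Big),\qquad w(0)=0,$$
with forcing $f=R^{(j)}z_j+o(1)$.

**Closing the equation.** This linear equation has scalar coefficients. Its solution is $\int_0^th_j(s,t)f(s)\,ds$ for a scalar kernel with $|h_j|\le C_\epsilon$. Define $v_j$ as its matrix-valued solution with $f=R$. Partners have the same $v_j$, and (S.6) gives $|w_j|^2=|v_j|_j^2+o(1)$.

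The conservation law (S.4) now yields $\bar k_j^2=k_j^2+o(1)$. Since $k_j\ge\epsilon e^{-\Lambda^4}$, the continuous function $\bar k_j$ keeps its positive sign, so $\bar k_j=k_j+o(1)$. Replacing $\bar K$ by $K$ in the equation for $v_j$ gives (S.5). ∎

## D. Proof of Theorem 1

**Proof overview.** Suppose the memory in (S.5) is almost non-negative and has total mass below $\chi_j$. Then every amplitude follows its clock while small, and stays large once it has grown. Since few clocks expire together, the kernel as a whole changes slowly. The memory is then close to that of a constant kernel, which has both properties. A continuity argument closes this loop.

Let $2c_1$ be the lower bound on $c_0^{3/2}|YP_A^\perp|_0^2$ from Lemma 1, and put
$$c_2=c_0(1-x_1)/2,\qquad B=2c_0^{-3/2}/c_2,\qquad c_3=c_1/(4B).$$
The loss decreases, so $|R|_j\le c_0^{-3/2}$ at all times. Define
$$T=\Lambda\sup\{\tau\le\bar\tau:|A(\tau)|\le x_0N\},\qquad S(t)=\{j:\max_{s\le t}k_j(s)>\Lambda^{-3}\}.$$
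Let $t^*\le T$ be the largest time such that, for all $t\le t^*$ and all $j$,
$$|S(t)|\le x_1N,\tag{H1}$$
$$\int_0^t|\mu_j(s,t)|\,ds\le\chi_j-c_2,\qquad\int_0^t\max(-\mu_j(s,t),0)\,ds\le c_3.\tag{H2}$$
These conditions hold at $t=0$ and pass to increasing limits of times. Steps 1–5 take place on $[0,t^*]$, and we write $S=S(t^*)$.

### Step 1. A recruited frequency stays recruited

By (S.4), any set $A$ that is closed under taking partners satisfies
$$|FP_A^\perp|_0\le C\max_{j\notin A}k_j^2+o(1).\tag{S.7}$$
Define the linear functional $\ell(V)=c_0^{3/2}\frac1N\operatorname{tr}(VP_S^\perp Y^\top)$. It satisfies $|\ell(V)|\le|V|_j$ for all $j$. By (H1), Lemma 1 and (S.7), $\ell(R(t))\ge c_1$.

Fix $j$ and omit the index. At a first time with $|\beta|=B$, (S.5) and (H2) would give
$$\tfrac12\tfrac d{dt}|v|^2=\langle\beta,g\rangle\le B\big(|R|-c_2B+o(1)\big)<0.$$
This is impossible, because $|\beta|$ is an increasing function of $|v|$. Hence $|\beta|\le B$, $k\le C$ and $|g|\le C$.

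As long as $\ell(v)$ has been non-negative, (H2) gives
$$\ell(g)\ge c_1-c_3B-\chi k\,\ell(v)-o(1).$$
So there is a constant $a>0$ such that $\frac d{dt}\ell(v)\ge c_1k/2$ whenever $\ell(v)\le a$. It follows that $\ell(v)$ remains non-negative. It increases until the time $t_j$ at which it reaches $a$, and it never falls below $a$ afterwards. We put $t_j=\infty$ if $a$ is not reached by $t^*$.

Before $t_j$, let $I(t)=k(0)+\int_0^tk$. Then
$$cI\le\tfrac12\big(k(0)+\ell(v)\big)\le k\le k(0)+|v|\le CI,$$
and therefore $\dot I\ge cI$. We have proved
$$k_j\le C,\qquad k_j(t)\ge a\ \ (t\ge t_j),\qquad k_j(s)\le Ce^{-c(t-s)}k_j(t)\ \ (s\le t\le t_j).\tag{S.8}$$

### Step 2. A small amplitude follows its clock

By (S.4) and (S.8), $\|D\|$ and all $|w_j|$ are at most $C$. Since $\dot D$ is block diagonal,
$$\|\dot R\|_F^2\le C\big(\|\dot W\|_F^2+\|\dot D\|_F^2\big)=-C\dot L.$$
The Cauchy–Schwarz inequality then gives $\int_0^{t^*}|\dot R|_j\le C\sqrt\Lambda$.

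Fix $j$ and $t\le t_j$, and write $g=R+e$. By (H2) and (S.8), $|e|\le Ck^2+o(1)$ and $\int_0^t|e|\le C$. Put $u=v/k$, $\hat R=R/|R|$ and $q=\langle u,\hat R\rangle$. Then $|u|\le1$, and
$$\tfrac d{dt}\log k=\langle u,g\rangle,\qquad\dot u=g-\langle u,g\rangle u,\qquad\dot q=|R|(1-q^2)+O(|e|+|\dot R|).$$
The functional $\ell$ keeps $u$ away from $-\hat R$:
$$2(1+q)\ge|u+\hat R|^2\ge\ell(u+\hat R)^2\ge c.$$
Integrating the equation for $q$ therefore gives $\int_0^t|R|(1-q)\le C\sqrt\Lambda$. With $\hat\theta_j(t)=\Lambda^{-1}\int_0^t|R|_j$, we conclude that
$$\log k_j(t)=\log\zeta_j+\Lambda\big(\hat\theta_j(t)-1\big)+O(\sqrt\Lambda)\qquad(t\le t_j).\tag{S.9}$$

Let $\hat A(t)=\{j:\hat\theta_j(t)\ge1\}$. For a large constant $C_1$, let
$$A^+(t)=\{j:\hat\theta_j(t)\ge1-C_1\Lambda^{-1/2}\},\qquad A^-(t)=\{j\text{ not slow}:\hat\theta_j(t)\ge1+C_1\Lambda^{-1/2}\}.$$
These sets are closed under taking partners, and $A^-\subset\hat A\subset A^+$. By (S.3), $|A^+\setminus A^-|\le CN\Lambda^{-1/2}$. Moreover,
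$$j\notin A^+(t)\ \Rightarrow\ \max_{s\le t}k_j(s)\le e^{-\sqrt\Lambda},\qquad j\in A^-(t)\ \Rightarrow\ t_j\le t-\sqrt\Lambda.\tag{S.10}$$
For the first implication, (S.9) and $\zeta_j\le\Lambda^2$ give the bound up to time $\min(t,t_j)$, which forces $t_j>t$. For the second, note that $\hat\theta_j$ is $C/\Lambda$-Lipschitz. If $t_j>t-\sqrt\Lambda$, then (S.9) at time $t-\sqrt\Lambda$ would contradict $k_j\le C$.

### Step 3. The readout solves least squares

Fix $t$, and write $A^\pm=A^\pm(t)$. We claim that
$$|R(t)|_0^2\le|YP_{A^-}^\perp|_0^2+C\Lambda^{-1/2}.\tag{S.11}$$
This is clear if $A^-$ is empty. Otherwise, let $s\in[t-\sqrt\Lambda,t]$. The amplitudes on $A^-\subset S$ are at least $a/2$ at time $s$. By Lemma 1 there is $W^*$ with $W^*D(s)Z^\top=YP_{A^-}$ and $|W^*|_0\le C$.

Put $E(s)=|R(s)|_0^2-|YP_{A^-}^\perp|_0^2$. Convexity of the loss in $W$ gives
$$E\le2|\dot W|_0\,|W-W^*|_0\le C|\dot W|_0.$$
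Thus $\dot E\le-2|\dot W|_0^2\le-cE^2$ while $E>0$. Integrating over the interval proves (S.11).

By (S.7) and (S.10), $RP_{A^+}^\perp$ differs from $YP_{A^+}^\perp$ by at most $Ce^{-2\sqrt\Lambda}$ in $|\cdot|_0$. Pythagoras' theorem, (S.11) and (S.1) give $|RP_{A^+}|_0^2\le C\Lambda^{-1/2}$. Using (S.1) once more,
$$|R-YP_{\hat A}^\perp|_0^2+\big||R|_0^2-|YP_{\hat A}^\perp|_0^2\big|\le C\Lambda^{-1/2}.\tag{S.12}$$

### Step 4. The clocks follow the race

Let $\delta(\tau)=\max_j|\hat\theta_j(\Lambda\tau)-\theta_j(\tau)|$. By (S.3),
$$|\hat A(\Lambda\tau)\triangle A(\tau)|\le CN\delta(\tau)+o(N).$$
The jumps of $|A(\tau)|$ are $o(N)$, also by (S.3). So $|A(\tau)|\le x_0N+o(N)$ up to and including $\tau=T/\Lambda$, and Lemma 1 gives $\rho_j(A(\tau))\ge c$. We may therefore pass from squared norms to norms in (S.1) and (S.2). Together with (S.12), this gives
$$\big||R(\Lambda\tau)|_j-\rho_j(A(\tau))\big|\le C\delta(\tau)+C\Lambda^{-1/4}.$$
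Gronwall's inequality yields $\delta\le C\Lambda^{-1/4}$, and so
$$|\hat A(\Lambda\tau)\triangle A(\tau)|\le CN\Lambda^{-1/4}.\tag{S.13}$$
In particular, $|A^+(t^*)|\le x_1N$. Outside this set, all $k_j$ have stayed below $e^{-\sqrt\Lambda}<\Lambda^{-3}$. If $t^*<T$, then (H1) continues to hold slightly beyond $t^*$.

### Step 5. The memory is almost non-negative

Set the entries of $K$ outside $S$ to zero. By Duhamel's formula, this changes $M(s,t)$ by at most $C\Lambda^{-2}$ in operator norm. It therefore changes the integrals in (H2) by at most $C/\Lambda$. We may thus work on the coordinates in $S$, where $cI\preceq G\preceq CI$.

**Exponential decay.** Fix $s$ and a unit vector $y_0$, and let $y(t)=\Phi(s,t)^\top K(s)y_0$. Then $\dot y=-KGKy$ and $\frac d{dt}|y|^2\le-c|Ky|^2$. With $c$ as in (S.8), put
$$\Psi(t)=e^{-c(t-s)}+\int_s^te^{-c(t-r)}|K(r)y(r)|^2\,dr .$$
The coordinates with $t_i\le t$ contribute at most $|Ky|^2/a^2$ to $|y(t)|^2$. The other coordinates satisfy
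$$y_i(t)=k_i(s)y_{0,i}-\int_s^tk_i(r)(GKy)_i(r)\,dr,\qquad k_i(r)\le Ce^{-c(t-r)}.$$
By the Cauchy–Schwarz inequality they contribute at most $C\Psi(t)$. Hence $|y|^2\le C(|Ky|^2+\Psi)$.

Since $\dot\Psi=-c\Psi+|Ky|^2$, for a small constant $\eta$ we obtain
$$\tfrac d{dt}\big(|y|^2+\eta\Psi\big)\le-c'\big(|Ky|^2+\Psi\big)\le-c''\big(|y|^2+\eta\Psi\big).$$
Thus $\|K(s)\Phi(s,t)\|$ decays exponentially in $t-s$, and
$$|\mu_j(s,t)|\le Ce^{-c(t-s)}.\tag{S.14}$$

**Comparison with a constant kernel.** Let $h=\log\Lambda$ and $0\le t-s\le h$. By (S.3), $|\hat A(t)\setminus\hat A(s)|\le CN\Lambda^{-1/2}$. By (S.1) and (S.12), $L(s)-L(t)\le CN\Lambda^{-1/2}$. Since $\|\dot D\|_F^2\le-\dot L$, it follows that
$$|K(s)-K(t)|_0\le Ch^{1/2}\Lambda^{-1/4}.$$
For the constant kernel $K(t)$, the matrix $M(s,t)$ would equal $He^{-(t-s)H}$, where $H=ZK(t)^2Z^\top$. Duhamel's formula in Frobenius norm gives
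$$|\mu_j(s,t)-\mu_j^0(t-s)|\le Ch^{3/2}\Lambda^{-1/4},\qquad\mu_j^0(r)=\tfrac1N\operatorname{tr}(\Sigma_jHe^{-rH}).\tag{S.15}$$
The function $\mu_j^0$ is non-negative, and
$$\int_0^\infty\mu_j^0\le\tfrac1N\operatorname{tr}(\Sigma_jP_S)\le\chi_j-2c_2 .$$

Use (S.15) for $t-s\le h$ and (S.14) otherwise. The two integrals in (H2) are then at most $\chi_j-2c_2+C\Lambda^{-c}$ and $C\Lambda^{-c}$. For large $\Lambda$ both inequalities in (H2) are strict, so they also persist beyond $t^*$ if $t^*<T$. Therefore $t^*=T$.

### Step 6. Conclusion

Part (i) follows from (S.12), (S.13), (S.1) and Lemma 2. Part (ii) follows from (S.8), (S.10), (S.13) and Lemmas 2 and 3.

For (iii), take $x_0=1-\eta$ with $\eta$ small. All clocks run at speed at least $c(\eta)$ while $|A|\le x_0N$, and the jumps of $|A|$ are $o(N)$. Hence there is $\tau_1\le1/c(\eta)$ with
$$\min\big(d,(1-2\eta)N\big)\le|A(\tau_1)|\le x_0N.$$
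Part (i) covers $[0,\tau_1]$.

Let $P$ project onto the span of all columns of $Z$. For $\tau\ge\tau_1$, the projector $P-P_{A(\tau)}$ has rank at most $2\eta N$. Moreover, $|F-YP|_0^2=|R|_0^2-|Y(I-P)|_0^2$ is non-increasing in time. So for all $\tau\ge\tau_1$,
$$|F(\Lambda\tau)-YP_{A(\tau)}|_0\le2\|Y\|\sqrt{2\eta}+C(\eta)\Lambda^{-1/8}.$$
Choose first $\eta$ and then $\epsilon$ small. ∎

## E. Analytical Solution for a Common Spectrum

We include a short derivation of the static formulas that we need.

**Lemma 4.** *Let $\Sigma$ have its spectrum in a fixed compact subset of $(0,\infty)$, and let $\|Y\|$ be bounded. Let $P$ project onto the span of $m=xN$ independent $\mathcal N(0,\Sigma)$ vectors, with $x\le x_1<1$. With $\gamma$ and $\rho$ from (3), uniformly in $m$,*
$$\max_\alpha\big|u_\alpha^\top P^\perp u_\alpha-(1+\gamma\lambda_\alpha)^{-1}\big|=o(1),\qquad|YP^\perp|_0^2=\tfrac1N\operatorname{tr}\big(Y(I+\gamma\Sigma)^{-1}Y^\top\big)+o(1),$$
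$$\tfrac1N\mathbb E\operatorname{tr}(YP^\perp\Sigma P^\perp Y^\top)=\rho(x)^2+o(1).$$

*Proof.* Work in the eigenbasis of $\Sigma$. The $N\times m$ matrix of vectors has rows $\sqrt{\lambda_\alpha}\,\xi_\alpha^\top$, with independent standard Gaussian $\xi_\alpha$. Put $H=\sum_\alpha\lambda_\alpha\xi_\alpha\xi_\alpha^\top$ and $H'=\sum_\alpha\lambda_\alpha^2\xi_\alpha\xi_\alpha^\top$. A subscript $\alpha$ denotes omission of term $\alpha$. Outside an event of exponentially small probability, all these matrices have their eigenvalues in $[cN,CN]$.

The Sherman–Morrison formula gives
$$P^\perp_{\alpha\alpha}=\frac1{1+\lambda_\alpha\xi_\alpha^\top H_\alpha^{-1}\xi_\alpha},\qquad P^\perp_{\beta\alpha}=-\sqrt{\lambda_\alpha\lambda_\beta}\;\xi_\beta^\top H_\alpha^{-1}\xi_\alpha\,P^\perp_{\alpha\alpha}\quad(\beta\ne\alpha).$$
By Hanson–Wright, $\xi_\alpha^\top H_\alpha^{-1}\xi_\alpha=\operatorname{tr}H^{-1}+o(1)$. The identity $\operatorname{tr}P=m$ then forces $\operatorname{tr}H^{-1}=\gamma+o(1)$. This proves the first claim.

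Similarly,
$$(P^\perp\Sigma P^\perp)_{\alpha\alpha}=\lambda_\alpha(P^\perp_{\alpha\alpha})^2\big(1+\xi_\alpha^\top H_\alpha^{-1}H'_\alpha H_\alpha^{-1}\xi_\alpha\big)=\frac{\nu\lambda_\alpha}{(1+\gamma\lambda_\alpha)^2}+o(1),$$
where $\nu=1+\operatorname{tr}(H^{-1}H'H^{-1})$ does not depend on $\alpha$. The identity $\operatorname{tr}(P^\perp\Sigma P^\perp)=\operatorname{tr}(\Sigma P^\perp)$ shows that $\nu$ equals the last factor in (3), up to $o(1)$.

Flipping the sign of one row shows that $\mathbb EP^\perp$ and $\mathbb E(P^\perp\Sigma P^\perp)$ are diagonal. The entries are bounded, so the remaining claims hold in expectation. McDiarmid's inequality, as in (S.2), removes the expectation from the second claim. ∎

**Proof of Theorem 2.** We first check (A3). Let $r\to\infty$ so slowly that $r=o(N)$ and $\max_j|\sigma_j-\sigma(j/N)|=o(1/r)$. Take as chains the residue classes of $j$ modulo $\lfloor d/r\rfloor$. There are $o(N)$ of them, and their lengths lie in $[r,2r]$. Since $\sigma'<0$, the power drops by a factor $e^{-c/r}$ or smaller at each step. So (A3) holds after decreasing $c_0$.

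Rescaling columns does not change their span. Hence $\rho_j(A)=\sigma_jr_{|A|}$ for some numbers $r_m$, and Lemma 4 gives $r_m=\rho(m/N)+o(1)$. Every clock $\theta_j$ is therefore $\sigma_j$ times one common clock. Coordinate $m$ is recruited at time
$$\sum_{j\le m}\frac{\sigma_j^{-1}-\sigma_{j-1}^{-1}}{r_{j-1}},\qquad\sigma_0^{-1}:=0.$$
On compact subsets of $[0,\min(1,b))$, the function $\rho$ is Lipschitz and bounded above and below, uniformly in $N$. Summation by parts shows that this time equals $\tau(m/N)+o(1)$. As $\tau'\ge c$, the set $A(\tau(x))$ differs from $\{j\le xN\}$ by $o(N)$ elements.

Apply Theorem 1 with a slightly larger $x_0$, and use (S.1). Equations (5) and (6) then follow from part (i) and Lemma 4. ∎

## F. Reversal of the Order of Discovery

**Proof of Proposition 3.** Let $N$ be a multiple of four, let $E$ be a projector of rank $N/2$, and put $E'=I-E$. Number partners consecutively and set $\sigma_j^2=2-2\lceil j/2\rceil/d$. For a small $\eta>0$, define
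$$\Sigma_j=\sigma_j^2(\eta^2E+E')\quad(j\le N/2),\qquad\Sigma_j=\sigma_j^2\eta^2(E+\eta^2E')\quad(j>N/2).$$
The matrices $\Sigma_j/\sigma_j^2$ are non-increasing in $j$, so the chains of Appendix E verify (A3). The first $N/2$ clocks run strictly faster than all others. The race therefore passes through $A=\{j\le N/2\}$.

Apply Lemma 4 with $\Sigma=\eta^2E+E'$ and $x=1/2$, for which $\gamma=1/\eta$. By Theorem 1, at the corresponding time,
$$\tfrac2N\operatorname{tr}(EF)=\frac\eta{1+\eta}+O(\Lambda^{-1/8}),\qquad\tfrac2N\operatorname{tr}(E'F)=\frac1{1+\eta}+O(\Lambda^{-1/8}).$$

It remains to identify the singular modes. The first $N/2$ columns contribute $O(1)$ to $\|ZZ^\top\|$, and the bound (7) applies to the other columns with $\kappa=O(1/b)$. For large $b$, a multiple of $ZZ^\top$ is thus w.h.p. arbitrarily close to $E+\eta^2E'$ in operator norm. By the Davis–Kahan theorem, the projector $\hat E$ onto the leading $N/2$ left singular vectors is arbitrarily close to $E$.

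The two averages in the proposition are $\frac2N\operatorname{tr}(\hat EF)$ and $\frac2N\operatorname{tr}((I-\hat E)F)$, and $|F|_0\le2$. Choose $\eta$ small, then $b$ large, and then $\epsilon$ small. ∎
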